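# Poisson-driven binding neuron with delayed inhibitory feedback. Differential transcendence of the ISI moments above threshold 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binding neuron is driven by a Poisson stream of intensity $\lambda$ and is reset by its own spikes through a delay line that holds one impulse. For threshold 2, Vidybida and Kravchuk found its firing rate and coefficient of variation in elementary functions. We determine how far such formulas extend. For any fixed memory duration and delay, all moments of the stationary interspike interval (ISI) are elementary functions of $\lambda$ at thresholds 2 and 3. At every threshold $N_0\ge4$, none of them satisfies an algebraic differential equation in $\lambda$. Moreover, all moments at all thresholds $N_0\ge4$, together with all their $\lambda$-derivatives, are algebraically independent. Hence, above threshold 3, the firing rate and the coefficient of variation have no finite expression in elementary, Bessel, hypergeometric or elliptic functions and their indefinite integrals. At zero delay this applies to the classical expected waiting time for a cluster of four or more Poisson points.

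**Keywords:** Binding neuron; Delayed feedback; Poisson process; Interspike interval; Scan statistic; Differential transcendence

## 1. Introduction

The response of a neuron to random input is usually summarized by its firing rate and by the coefficient of variation (CV) of its interspike intervals. If the input is treated as a point process, with no diffusion approximation, few models give these quantities exactly. One that does is the binding neuron (BN) [15].

Vidybida and Kravchuk [17] supplied the BN with a delayed inhibitory feedback line. For threshold 2, and a delay shorter than the neuron's memory, they obtained the ISI probability density function (PDF), the rate and the CV in elementary functions. Higher thresholds were simulated. Without feedback, the rate is also known for threshold 3 [16]. Vidybida and Shchur [18] later expressed the moments with feedback through those without it, and renewal input was treated in [13]. For higher thresholds, this leaves the moments of the BN without feedback to be found.

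That problem is older than the model. The ISI without feedback is the waiting time until $N_0$ Poisson points first fall within a window of given length. Distributions of this kind were written as sums of determinants by Huntington and Naus [5], using [6]. For the expected waiting time there are bounds and approximations [4, 12]. Recent closed forms for the related fixed-sample problem cover clusters of three points [19]. To our knowledge, it has not been shown that any cluster size lacks a closed form.

In this paper we prove that the boundary lies between thresholds 3 and 4, for every delay. Up to threshold 3, all ISI moments are elementary in the input intensity. From threshold 4 on, they satisfy no algebraic differential equation in the intensity, either separately or jointly. The precise statement is the Theorem in Sec. 4.1.

## 2. Methods

### 2.1. BN without feedback

The neuron receives a Poisson stream of intensity $\lambda$ and stores each impulse for a time $\tau$. When $N_0\ge2$ impulses are stored, it fires and discards them all. We take $\tau$ as the unit of time and write

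$$N=N_0,\qquad n=N_0-1,\qquad d=N_0-2 .$$

Let $V_0=1$, and let $V_k(t)$ be the volume of the set

$$0<t_1<\dots<t_k<t,\qquad t_{j+n}-t_j>1\quad(1\le j\le k-n).$$

The probability that an ISI exceeds $t$, and the ISI PDF, are

$$\Pi(t)=e^{-\lambda t}\sum_{k\ge0}\lambda^kV_k(t),\qquad P^0(t)=-\Pi'(t). \tag{1}$$

A neuron that has not fired has received at most $n$ impulses in each unit interval. Therefore

$$V_k(t)=0\ \text{ for }k>n\lceil t\rceil,\qquad \Pi(t)\le\Pi(1)^{\lfloor t\rfloor},\qquad \Pi(1)=e^{-\lambda}\sum_{k\le n}\frac{\lambda^k}{k!}. \tag{2}$$

Define

$$G(\lambda,\sigma)=\sum_{k\ge0}\lambda^k\int_0^\infty e^{-\sigma t}V_k(t)\,dt,\qquad 
M_{i,r}(\lambda)=(\lambda\partial_\lambda)^i(-\partial_\sigma)^rG\,\big|_{\sigma=\lambda}. \tag{3}$$

Thus $G(\lambda,\lambda+s)$ is the Laplace transform of $\Pi$. The modulus of $\lambda^ke^{-\sigma t}$ is $|\lambda|^ke^{-|\lambda|t}e^{(|\lambda|-\operatorname{Re}\sigma)t}$. By (2), the series therefore converges uniformly in a complex neighbourhood of every point $\sigma=\lambda>0$, and each $M_{i,r}$ is analytic on $(0,\infty)$. If $W_r^0$ is the $r$-th moment of $P^0$, then

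$$W^0_{r+1}=(r+1)M_{0,r},\qquad \lambda\,\partial_\lambda M_{i,r}=M_{i+1,r}-\lambda M_{i,r+1}. \tag{4}$$

### 2.2. Feedback line action

The line is that of [17], with an arbitrary delay $\Delta\ge0$. A spike enters the line only if the line is empty. After time $\Delta$ it reaches the neuron and erases everything stored there. The case $\Delta=0$ is the BN without feedback.

Suppose that an ISI begins when the impulse in the line has time $s$ left to travel. As in [17], the ISI then has density $P^0(t)$ for $t<s$, and $\Pi(s)P^0(t-s)$ for $t>s$.

The system regenerates whenever a spike enters the line. Until that impulse arrives, the spikes form a renewal process with renewal measure

$$U=\delta_0+P^0+P^0*P^0+\cdots .$$

In the stationary regime, therefore, $v=\Delta-s$ has distribution $a\,U(dv)$ on $[0,\Delta]$, where $1/a=U([0,\Delta])$. Averaging over $v$ and integrating once by parts gives the stationary ISI moments:

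$$W_r^\Delta=a\Big(X_r+\sum_{j=1}^r\binom rj\,Y_{r-j}\,W_j^0\Big), \tag{5}$$

$$X_r=r\int_{[0,\Delta]}U(dv)\int_0^{\Delta-v}t^{r-1}\Pi(t)\,dt,\qquad 
Y_j=\int_{[0,\Delta]}U(dv)\,(\Delta-v)^j\,\Pi(\Delta-v).$$

This is a form of the moment relation of [18]. Conditioning on the last renewal before $\Delta$ gives $Y_0=1$. Consequently $X_1=\Delta$ and $W_1^\Delta=a(\Delta+W_1^0)$.

### 2.3. Closed forms

Fix an open interval $I\subset(0,\infty)$. A function $f$ meromorphic on $I$ is *differentially algebraic* if $Q(\lambda,f,f',\dots,f^{(k)})=0$ for some nonzero complex polynomial $Q$. Otherwise it is *differentially transcendental*.

The differentially algebraic functions on $I$ form a differential field $\mathcal D$. The class contains the elementary, Bessel, hypergeometric, elliptic and Painlevé functions, with fixed parameters. It is preserved by composition, inversion and indefinite integration (see [11]). Thus any finite formula built in this way gives an element of $\mathcal D$.

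A family of functions is *differentially independent* over a differential field if its members and all their derivatives are algebraically independent over that field. Differential transcendence degree is additive in towers [7, Ch. II]. Hence differential independence over $\mathbb C(\lambda)$ implies differential independence over $\mathcal D$.

### 2.4. Derivation outline

First, we express $V_k(t)$ through determinants of fixed size. Second, we expand $M_{i,r}$ at large $\lambda$ and regroup the expansion in powers of $1/\lambda$ at fixed $y=\lambda^de^{-\lambda}$. The coefficients contain the functions

$$J(cy),\quad c=1,2,\dots,\qquad J(y)=\sum_{j\ge0}\frac{y^j}{(j!)^d}. \tag{6}$$

At threshold 3 these are just the powers of $e^y$. At threshold 4 they are the Bessel functions $I_0(2\sqrt{cy})$.

Third, we show that for $d\ge2$ the number of new independent functions entering at a single order is unbounded. A polynomial relation among the $M_{i,r}$ would force all of them to solve one linear equation of bounded order, which is impossible. Finally, Eq. (5) carries the result over to the neuron with feedback.

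The first step uses the cylindric path method of Gessel and Krattenthaler [2]; see also [1]. The idea of using infinitely many independent exponents, supplied by primes, goes back to Ostrowski's work on Dirichlet series [9]. The derivations that separate these exponents come from the exponential torus of differential Galois theory [10, Ch. 3].

## 3. Main calculation

### 3.1. The volumes $V_k(t)$

Write $D(w)=\prod_{i<j}(w_j-w_i)$, and let square brackets around a monomial denote its coefficient.

**Lemma 1.** *For $k\ge1$ and non-integer $t>0$,*

$$V_k(t)=\frac{(-1)^{\binom n2+dk}}{n!}\sum_{\substack{m_1+\dots+m_n=k\\ m_i\in\mathbb Z,\ m_i<t+1}}\Big[\prod_{i=1}^n w_i^{\,Nm_i-k+d}\Big]\,D(w)^2\exp\sum_{i=1}^n(t+1-m_i)w_i. \tag{7}$$

*Proof.* Both sides are continuous away from the integers, so we may take $t$ rational. Let $H$ be a positive integer with $Ht\in\mathbb Z$. Consider paths in $\mathbb Z^2$ with unit steps east and north. Let $T$ be the translation by $(-H,N)$, and put

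$$A_j=(0,-j),\qquad B_j=(H(t+1),-k-j),\qquad 1\le j\le n.$$

Extend these to all $j\in\mathbb Z$ by $A_{j-n}=TA_j$ and $B_{j-n}=TB_j$. Along each sequence, the abscissa is nondecreasing and the ordinate is strictly decreasing.

The quotient graph $\mathbb Z^2/T$ is acyclic, because $N\xi_1+H\xi_2$ is $T$-invariant and increases at each step. We apply the Lindström–Gessel–Viennot lemma [8, 3] to it. The lemma states that, in an acyclic graph, the determinant of the path weights from $n$ sources to $n$ sinks equals the signed sum over vertex-disjoint families of paths. Give each north step the weight $\zeta$, and take the coefficient of $\zeta^k$.

A path from $A_j$ to the class of $B_i$ lifts to a path ending at $B_{i-m_in}$ for a unique $m_i$. It has $H(t+1-m_i)$ east steps and $Nm_i-k-i+j$ north steps. Thus $n$ paths joining the sources to the sinks have $k$ north steps in total exactly when $\sum m_i=k$.

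A disjoint family lifts to disjoint paths $\gamma_j$ from $A_j$ to $B_{\pi(j)}$, where $\pi$ is a bijection of $\mathbb Z$. If $j<j'$ and $\pi(j)>\pi(j')$, then $\gamma_j$ and $\gamma_{j'}$ cross a common rectangle, one from left to right and the other from bottom to top. They would then meet. Hence $\pi$ is increasing, and $\sum m_i=k$ forces $\pi(j)=j-k$. Every family that we count therefore has sign $(-1)^{dk}$.

For $1\le j\le n$, the path $\gamma_j$ has one north step for each integer $b\ge0$ with $j+bn\le k$. Write the abscissa of its $(b+1)$-th north step as $H(t_{j+bn}-b)$. This defines $t_1,\dots,t_k\in H^{-1}\mathbb Z$. These numbers describe paths exactly when $0\le t_\nu\le t$ and $t_{\nu+n}\ge t_\nu+1$.

The lifted paths visiting a given row have consecutive indices. They are disjoint exactly when, on every shared row, $\gamma_j$ leaves strictly to the left of where $\gamma_{j+1}$ enters. For $j<n$ this says $t_{j+bn}<t_{j+1+bn}$. For $j=n$, since $\gamma_{n+1}=T^{-1}\gamma_1$, it says $t_{(b+1)n}<t_{(b+1)n+1}$. Together these conditions are $t_1<\dots<t_k$.

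Divide the resulting identity by $H^k$ and let $H\to\infty$. We obtain

$$(-1)^{dk}V_k(t)=\sum_{m_1+\dots+m_n=k}\det\big(h_{Nm_i-k-i+j}(t+1-m_i)\big)_{i,j=1}^n ,$$

where $h_b(s)=s^b/b!$ for $s>0$ and $b\ge0$, and $h_b(s)=0$ otherwise.

For $s>0$ we have $h_{b-i+j}(s)=[w^b]\,w^{i-j}e^{sw}$. Inserting this produces the factor $\prod_iw_i^i\,\det(w_i^{-j})$. The range of summation is symmetric in the $m_i$, so this factor can be replaced by its symmetrization

$$\frac1{n!}\det(w_i^j)\det(w_i^{-j})=\frac{(-1)^{\binom n2}}{n!}\,\frac{D(w)^2}{\prod_iw_i^d}.$$

This gives (7). ∎

### 3.2. Expansion at high input intensity

Put $q=e^{-\sigma}$. By (7), the $k$-th integral in (3) is a polynomial in $1/\sigma$ and $q$. It is divisible by $q^L$ when $k>nL$. Collecting powers of $q$ therefore defines a formal series $\hat G$. Applying the operators in (3) termwise gives series $\hat M_{i,r}\in\mathbb C[\lambda^{\pm1}][[q]]$.

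**Lemma 2.** *A polynomial relation over $\mathbb C[\lambda]$ that holds on $I$ among functions $M_{i,r}$, possibly with different thresholds, also holds among the series $\hat M_{i,r}$.*

*Proof.* By analyticity, the relation holds on $(0,\infty)$. By (2), the terms with $k>nL$ contribute to $M_{i,r}$ at most

$$\int_L^\infty n^i(t+1)^i\,t^r\,\Pi(t)\,dt=O(\lambda^{nL}e^{-L\lambda}),\qquad\lambda\to\infty .$$

Thus, for every $L$, truncating $\hat M_{i,r}$ modulo $q^L$ and putting $q=e^{-\lambda}$ gives $M_{i,r}$ with error $O(\lambda^{C}e^{-L\lambda})$ for some $C$. Expansions with this property are unique, and they respect sums and products. ∎

For the rest of Secs. 3.2–3.4, assume $d\ge2$, and put

$$\epsilon=1/\lambda,\qquad y=\lambda^dq,\qquad\theta=y\,\partial_y .$$

Consider the series in which the coefficient of $q^j$ has degree at most $dj+\mathrm{const}$ in $\lambda$. The substitution $\lambda^bq^j\mapsto\epsilon^{dj-b}y^j$ embeds the ring of these series in $\mathbb C[[y]]((\epsilon))$.

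For a vector $\mathbf l=(l_1,\dots,l_d)$, write $l=\sum l_i$ and $c_{\mathbf l}=\prod l_i$.

**Lemma 3.** *Each $\hat M_{i,r}$ belongs to $\mathbb C[[y]]((\epsilon))$. Modulo $\mathbb C[y^{\pm1}]((\epsilon))$,*

$$\hat M_{i,r}\equiv\sum_{l_1,\dots,l_d\ge1}\ \sum_{e\ge0}\epsilon^{\,2l+e+1-2d}\;R^{i,r}_{\mathbf l,e}(\theta)\big(y^{-l-n}J(c_{\mathbf l}\,y)\big), \tag{8}$$

*where the $R^{i,r}_{\mathbf l,e}$ are polynomials with constant coefficients. Moreover,*

$$R^{i,r}_{\mathbf l,0}(\theta)=(n\theta+n-l)^i\,\theta^r\,R_{\mathbf l}(\theta). \tag{9}$$

*The polynomial $R_{\mathbf l}$ does not depend on the order of $l_1,\dots,l_d$. It is nonzero if these numbers are distinct.*

*Proof.* In (7), put $m=\max m_i$, $l_i=m-m_i$ and $l=\sum_{i\le n}l_i$. Then $m\ge1$, $\min l_i=0$ and $k=nm-l$. The corresponding term is supported on $t>m-1$. Since $dn$ is even, its contribution to $\hat G$ is

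$$\frac{(-1)^{\binom n2+dl}}{n!}\;q^{m-1}\lambda^{nm-l}\Big[\prod_{i=1}^nw_i^{\,m+l+d-Nl_i}\Big]\frac{D(w)^2\,e^{\sum l_iw_i}}{\sigma-\sum w_i}.$$

By symmetry, we may keep only the terms with $l_n=0$ and give each the weight $n/z_{\mathbf l}$. Here $z_{\mathbf l}$ is the number of zeros among $l_1,\dots,l_n$. From now on $\mathbf l=(l_1,\dots,l_d)$.

Write $u=(w_1,\dots,w_d)$ and $v=\sigma-\sum u_i$. We have $D(w)^2=D(u)^2\prod_i(w_n-u_i)^2$, and the last product has degree $2d$ in $w_n$. Hence, for $m+l\ge d$,

$$\big[w_n^{m+l+d}\big]\frac{\prod_i(w_n-u_i)^2}{v-w_n}=\frac{\prod_i(v-u_i)^2}{v^{m+l+d+1}}=\sum_{e\ge0}\sigma^{d-1-m-l-e}\,\Phi_e(m,u).$$

Here $\Phi_0=1$. For fixed $l$, each $\Phi_e$ is a polynomial in $m$ and $u$, homogeneous of degree $e$ in $u$.

Only finitely many terms have $m+l<d$. Thus, up to a polynomial in $\lambda$, $1/\sigma$ and $q$,

$$\hat G=\sum_{l_1,\dots,l_d\ge0}\ \sum_{e\ge0}\ \sum_{m\ge m_{\mathbf l}}C_{\mathbf l,e}(m)\;q^{m-1}\lambda^{nm-l}\sigma^{d-1-m-l-e}. \tag{10}$$

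In this sum, $m_{\mathbf l}$ is the least $m$ with $nm>l$ and $m+l\ge d$, and

$$C_{\mathbf l,e}(m)=\frac{(-1)^{\binom n2+dl}}{d!\,z_{\mathbf l}}\Big[\prod_{i=1}^du_i^{\,m+l+d}\Big]\Psi_{\mathbf l}(u)\,\Phi_e(m,u)\,e^{\sum l_iu_i},\qquad \Psi_{\mathbf l}(u)=D(u)^2\prod_{i=1}^du_i^{Nl_i}.$$

The operator $(\lambda\partial_\lambda)^i(-\partial_\sigma)^r$ multiplies the monomial in (10) by a polynomial in $m$ and $1/\sigma$. The part of this polynomial free of $1/\sigma$ is $(nm-l)^i(m-1)^r$. At $\sigma=\lambda$, the monomial itself becomes

$$y^{m-1}\epsilon^{\,2l+e+1-2d}.$$

So each power of $\epsilon$ receives contributions from only finitely many pairs $(\mathbf l,e)$. Each contribution is a sum $\sum_m p(m)\,C_{\mathbf l,e}(m)\,y^{m-1}$ with $p$ a polynomial.

If one of $l_1,\dots,l_d$ is zero, then $C_{\mathbf l,e}(m)=0$ for large $m$, because the degree in the corresponding $u_i$ is bounded. Such a contribution is a polynomial in $y$.

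If all of them are positive, put $b=m+l+d$ and use

$$[u_i^b]\,u_i^\nu e^{l_iu_i}=b(b-1)\cdots(b-\nu+1)\,\frac{l_i^{\,b-\nu}}{b!}.$$

It follows that

$$C_{\mathbf l,e}(m)=\rho_{\mathbf l,e}(m)\,\frac{c_{\mathbf l}^{\,b}}{(b!)^d}$$

for a polynomial $\rho_{\mathbf l,e}$, unchanged by permutations of $\mathbf l$. Since $\Psi_{\mathbf l}$ is homogeneous, the coefficient of $m^{\deg\Psi_{\mathbf l}}$ in $\rho_{\mathbf l,0}$ is $\pm\Psi_{\mathbf l}(1/l_1,\dots,1/l_d)/d!$. This is nonzero when the $l_i$ are distinct.

Finally, $\sum_mc_{\mathbf l}^{\,b}\,y^{m-1}/(b!)^d$ differs from $y^{-l-n}J(c_{\mathbf l}y)$ by a Laurent polynomial. Multiplying its terms by $m$ amounts to applying $\theta+1$. This proves (8) and (9), with $R_{\mathbf l}(\theta)=\rho_{\mathbf l,0}(\theta+1)$. ∎

For example, at threshold 4 the formal expansion of the mean ISI begins

$$\lambda\hat M_{0,0}=3+\sum_{j\ge0}\frac{y^j}{j!\,(j+1)!}+O(\epsilon),\qquad y=\lambda^2e^{-\lambda}.$$

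### 3.3. Separation of the Bessel terms

The function $J(cy)$ solves

$$\theta^df=c\,y\,f. \tag{11}$$

Let $K$ be the differential field generated over $\mathbb C(y)$ by all germs at $y=1$ of solutions of (11), for $c=1,2,\dots$ By Lemma 3, $\hat M_{i,r}\in K((\epsilon))$. We shall replace the elements of $K$ by formal solutions at infinity.

Put $z=y^{1/d}$, and order the additive group $\overline{\mathbb Q}$ lexicographically by real and imaginary parts. Let $\Omega$ be the field of Hahn series

$$\sum_{\alpha\in\overline{\mathbb Q}}g_\alpha E_\alpha,\qquad g_\alpha\in\mathbb C((z^{-1/2})),\qquad E_\alpha E_{\alpha'}=E_{\alpha+\alpha'},$$

with well-ordered support. Extend $\theta$ termwise by $\theta z=z/d$ and $\theta E_\alpha=\alpha zE_\alpha$. The symbol $E_\alpha$ stands for $e^{d\alpha z}$.

Looking at the highest power of $z$ shows that, for a polynomial $R$,

$$R(\theta)(gE_\alpha)\ne0\qquad\text{if }R\ne0,\ g\ne0,\ \alpha\ne0. \tag{12}$$

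In particular, the constants of $\Omega$ are $\mathbb C$.

If $\alpha^d=c$, then

$$\big((\alpha z+\theta)^d-cz^d\big)z^\nu=\alpha^{d-1}\Big(\nu+\frac{d-1}2\Big)z^{\nu+d-1}+\text{lower powers}.$$

Solving recursively for the coefficients, we get a solution $z^{-(d-1)/2}(1+O(1/z))E_\alpha$ of (11). The $d$ roots $\alpha$ give a basis of solutions in $\Omega$.

We use the uniqueness of Picard–Vessiot extensions [10, Sec. 1.3]. It concerns a differential field of characteristic zero with algebraically closed constants. Two extensions of such a field, each generated by a basis of solutions of the same linear equation and having no new constants, are differentially isomorphic over it.

Applying this successively for $c=1,2,\dots$ embeds $K$ in $\Omega$ over $\mathbb C(y)$. Fix such an embedding. Then $J(cy)$ is a nonzero linear combination of the $d$ formal solutions above.

**Lemma 4.** *Let $c>1$ be a product of distinct primes greater than $d$. There is a derivation $\delta_c$ of $\Omega$ that commutes with $\theta$, vanishes on $\mathbb C(y)$, and has the following properties.*

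1. *If $c$ does not divide $c'$, then $\delta_cJ(c'y)=0$.*
2. *$\delta_cJ(cy)$ is a nonzero sum of terms $gE_\alpha$ with $\alpha^d=c$.*

*Proof.* Let $F$ be the field of $d$-th roots of unity over $\mathbb Q$. For $\alpha\in\overline{\mathbb Q}$, let $\chi(\alpha)$ be the arithmetic mean of the conjugates of $\alpha/c^{1/d}$ over $F$. This is a normalized trace, so $\chi$ is additive. Hence

$$\delta_c\sum g_\alpha E_\alpha=\sum\chi(\alpha)\,g_\alpha E_\alpha$$

is a derivation. It commutes with $\theta$ and vanishes on $\mathbb C(y)$.

Let $\alpha^d=c'$ and $\beta=\alpha/c^{1/d}$. The conjugates of $\beta$ over $F$ are its multiples by a subgroup of the $d$-th roots of unity. Their mean is zero unless $\beta\in F$.

Suppose $c\nmid c'$. Then $\beta^d=c'/c$ has valuation $-1$ at some prime $p>d$. This prime is unramified in $F$, and $d\ge2$, so $\beta\notin F$. This proves property 1.

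If $c'=c$, then $\beta$ is a root of unity in $F$, and $\chi(\alpha)=\beta\ne0$. This proves property 2. ∎

### 3.4. Independence of the expansions

**Lemma 5.** *For $N_0\ge4$, the series $\hat M_{i,r}$, $i,r\ge0$, are algebraically independent over $\mathbb C(y)((\epsilon))$.*

*Proof.* Suppose that $Q(\hat M)=0$, where $Q$ is a nonzero polynomial over this field in finitely many variables $Z_{i,r}$. Choose $Q$ of least total degree. Then the series

$$Q_{i,r}=\frac{\partial Q}{\partial Z_{i,r}}(\hat M)\in\Omega((\epsilon))$$

are not all zero. Let $\nu$ be the least exponent of $\epsilon$ occurring in any of them, and put $\mu_{i,r}=[\epsilon^\nu]Q_{i,r}$. Define

$$\Lambda(\vartheta,l)=\sum_{i,r}\mu_{i,r}\,(n\vartheta+n-l)^i\,\vartheta^r\ \in\ \Omega[\vartheta,l].$$

The change of variables $(\vartheta,l)\mapsto(n\vartheta+n-l,\vartheta)$ is invertible, so $\Lambda\ne0$. Let $\kappa$ be its total degree. For all sufficiently large integers $l$, the linear differential operator $\Lambda(\theta,l)$ is nonzero and has order at most $\kappa$.

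Now take primes $d<p_1<\dots<p_d$, and put

$$\mathbf p=(p_1,\dots,p_d),\qquad c=p_1\cdots p_d,\qquad l=p_1+\dots+p_d.$$

Let $\delta_c$ act on $\Omega((\epsilon))$ coefficientwise. By Lemma 4, it annihilates every term of (8) except those with $c\mid l_1\cdots l_d$.

In such a term, assign each $p_j$ to an entry $l_i$ that it divides. Each entry is at least the sum of the primes assigned to it. Equality holds only if exactly one prime is assigned and the entry equals that prime. Hence $l_1+\dots+l_d\ge l$, with equality only for the $d!$ permutations of $\mathbf p$. By (8) and (9),

$$\delta_c\hat M_{i,r}=d!\;\epsilon^{\,2l+1-2d}\,(n\theta+n-l)^i\,\theta^r f_c+\text{higher powers of }\epsilon, \tag{13}$$

where

$$f_c=R_{\mathbf p}(\theta)\big(y^{-l-n}\,\delta_cJ(cy)\big).$$

The primes are distinct, so $R_{\mathbf p}\ne0$. By Lemma 4 and (12), $f_c$ is a nonzero sum of terms $gE_\alpha$ with $\alpha^d=c$. The elements $f_c$ with different $c$ are therefore linearly independent over $\mathbb C$.

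The derivation $\delta_c$ annihilates the coefficients of $Q$. Applying it to $Q(\hat M)=0$ gives

$$\sum_{i,r}Q_{i,r}\,\delta_c\hat M_{i,r}=0 .$$

By (13), the coefficient of $\epsilon^{\nu+2l+1-2d}$ in this identity is

$$d!\,\Lambda(\theta,l)\,f_c=0. \tag{14}$$

The operator in (14) depends on the primes only through their sum. By Chebyshev's estimate, the number of $d$-element sets of primes in $(d,L]$ is at least $\mathrm{const}\cdot(L/\log L)^d$ for large $L$. Their sums take at most $dL$ values. Since $d\ge2$, the number of sets with a common sum is unbounded. There are thus arbitrarily large $l$ that are the sum of more than $\kappa$ such sets.

For such an $l$, Eq. (14) gives more than $\kappa$ solutions, linearly independent over the constants, of a nonzero linear equation of order at most $\kappa$. This is impossible. ∎

### 3.5. Coefficients due to feedback

We return to an arbitrary threshold $N_0\ge2$.

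**Lemma 6.** *For fixed $N_0$ and $\Delta\ge0$, the quantities $1/a$, $X_r$ and $Y_j$ in (5) are finite linear combinations of functions $\lambda^be^{\kappa\lambda}$, with $b\in\mathbb Z$ and $\kappa\in\mathbb C$.*

*Proof.* Let $\mathcal E$ consist of the functions of $(\lambda,t)$ that, on each strip $j<t<j+1$, $j\ge0$, are finite linear combinations of terms

$$\lambda^b\,t^{b'}e^{(\kappa t+\kappa')\lambda},\qquad b\in\mathbb Z,\quad b'\in\mathbb Z_{\ge0},\quad\kappa,\kappa'\in\mathbb C .$$

This class is closed under multiplication by $t$. It is also closed under convolution in $t$, because a convolution splits into finitely many integrals with limits of the form $j$ or $t-j$. By (1), (2) and Lemma 1, it contains $\Pi$ and $P^0$.

For $t<1$, the density $P^0$ equals the Erlang density $P_E=\lambda^Nt^{N-1}e^{-\lambda t}/(N-1)!$. The renewal measure of $P_E$ is

$$U_E=\delta_0+\frac\lambda N\sum_{\omega^N=1}\omega\,e^{(\omega-1)\lambda t}\,dt. \tag{15}$$

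The renewal equation gives $U=U_E+U_E*(P^0-P_E)*U$. Iterating it, we get

$$U=\sum_{j\ge0}U_E*\big((P^0-P_E)*U_E\big)^{*j}.$$

The $j$-th term vanishes for $t<j$. Hence the density of $U-\delta_0$ lies in $\mathcal E$.

The quantities $1/a$, $X_r$ and $Y_j$ are the values at $t=\Delta$ of convolutions of $U$ with elements of $\mathcal E$. They are continuous in $\Delta$, so integer values of $\Delta$ are covered by a one-sided limit. ∎

## 4. Results

### 4.1. Moments of the ISI probability density

**Theorem.** *Consider the stationary Poisson-driven BN with the feedback line of Sec. 2.2. Fix $\tau>0$, $\Delta\ge0$ and an open interval $I$ of input intensities.*

*(a) For $N_0=2$ and $N_0=3$, every moment $W_r^\Delta$ is an elementary function of $\lambda$.*

*(b) The functions*

$$\frac{\partial^i}{\partial\lambda^i}W_r^\Delta(\lambda;N_0),\qquad i\ge0,\quad r\ge1,\quad N_0\ge4,$$

*are algebraically independent over the field $\mathcal D$ of differentially algebraic functions on $I$. In particular, each of these moments is differentially transcendental.*

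*Proof.* A change of time unit reduces both statements to $\tau=1$.

(a) The Appendix gives $G$ in elementary functions for these two thresholds. Now apply (3), (4), (5) and Lemma 6.

(b) We first show that the functions $M_{i,r}$, taken over all thresholds $N_0\ge4$, are algebraically independent over $\mathbb C(\lambda)$. By Lemma 2, it suffices to prove this for the series $\hat M_{i,r}$. We use induction on the largest threshold $N_0=d+2$ occurring in a relation.

For a smaller threshold $d'+2\ge4$, the variable in Lemma 3 is

$$y'=\lambda^{d'}q=\epsilon^{\,d-d'}y .$$

This substitution takes $\mathbb C[[y']]((\epsilon))$ into $\mathbb C[y]((\epsilon))$. So the series for all smaller thresholds belong to the coefficient field of Lemma 5.

Regard the relation as a polynomial in the series of the largest threshold. By Lemma 5, each of its coefficients vanishes. These coefficients are relations involving only smaller thresholds, and they are trivial by induction.

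Next, repeated use of (4) gives

$$(\lambda\partial_\lambda)^iM_{0,r}=M_{i,r}+\text{a }\mathbb Z[\lambda]\text{-linear combination of the }M_{i',r'}\text{ with }i'<i .$$

These linear forms in the $M_{i,r}$ are linearly independent over $\mathbb C(\lambda)$. Thus the moments $W_r^0$, for $r\ge1$ and $N_0\ge4$, are differentially independent over $\mathbb C(\lambda)$. By Sec. 2.3, they are differentially independent over $\mathcal D$.

Finally, by Lemma 6, Eq. (5) is a triangular affine transformation over $\mathcal D$ at each threshold. Its diagonal entries are $aY_0=a\ne0$. For any finite set of thresholds and any $r$, the moments of orders at most $r$ with and without feedback therefore generate the same differential field over $\mathcal D$. The two generating families have the same size, so both are differentially independent. ∎

The proof also shows that, for $N_0\ge4$, the transform $G(\lambda,\sigma)$ satisfies no nontrivial algebraic partial differential equation with polynomial coefficients. Indeed, write such an equation in terms of $(\lambda\partial_\lambda)^i(-\partial_\sigma)^rG$ and cancel the highest power of $\sigma-\lambda$ dividing it. Putting $\sigma=\lambda$ would then give a nontrivial relation among the $M_{i,r}$.

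### 4.2. Mean interspike interval

The firing rate is $\lambda_o=1/W_1^\Delta$. For threshold 3 and $\Delta\le\tau$, we have $U=U_E$ on $[0,\Delta]$. With $x=\lambda\tau$ and $\xi=\lambda\Delta$, Eqs. (5), (15) and (A.3) give

$$\lambda_o=\frac\lambda3\cdot\frac{2+\xi+e^{-3\xi/2}\Big(\cos\frac{\sqrt3\,\xi}2+\frac1{\sqrt3}\sin\frac{\sqrt3\,\xi}2\Big)}{1+\xi+\dfrac{e^{x}(1-\eta)}{e^{x/2}(1+\eta)-(1-\eta)}},$$

$$\eta=\frac{\frac12-e^{-x/2}}{\sqrt{\frac14-e^{-x}}}\,\tanh\Big(\frac x2\sqrt{\tfrac14-e^{-x}}\Big).$$

This is the threshold-3 counterpart of the rate formula in [17]. The rate for $\Delta=0$ was first calculated in [16].

By the Theorem, there is no next formula of this kind. For $N_0\ge4$ and any fixed delay, $\lambda_o$ does not belong to $\mathcal D$ on any interval of intensities. It also cannot be obtained from the rates at finitely many other thresholds, with the same $\tau$ and $\Delta$, by algebraic operations and differentiation.

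The case $\Delta=0$ can be stated without reference to neurons.

**Corollary 1.** *For a Poisson process of intensity $\lambda$, the expected time until $N_0\ge2$ points first lie in a window of fixed length $\tau$ is differentially algebraic in $\lambda$ if and only if $N_0\le3$.*

### 4.3. Coefficient of variation

The CV is defined by $c_v^2=W_2^\Delta/(W_1^\Delta)^2-1$. The pair $(\lambda_o,c_v)$ determines $(W_1^\Delta,W_2^\Delta)$ rationally, and it is algebraic over them. Hence the Theorem gives the following.

**Corollary 2.** *Fix $\tau>0$ and $\Delta\ge0$. For $N_0=2,3$, the CV is an elementary function of $\lambda$. For $N_0\ge4$, the rate and the CV are differentially independent over $\mathcal D$.*

Above threshold 3, the CV therefore has no algebraic expression over $\mathcal D$ even if the exact firing rate and all its derivatives are allowed as additional functions.

## 5. Discussion

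The difference between thresholds 3 and 4 is visible in Eq. (8). The Bessel terms are labelled by a product of $N_0-2$ integers, while the order at which they enter is set by the sum of those integers. With one integer, the sum determines the product. With two or more, a single sum can correspond to arbitrarily many independent products.

The result concerns the dependence on $\lambda$ at fixed $\tau$ and $\Delta$, and closed forms in the sense of Sec. 2.3. It does not exclude infinite series or definite integrals containing $\lambda$ as a parameter. It also says nothing about formulas that use other differentially transcendental functions, such as $\Gamma(\lambda\tau)$. The leaky integrate-and-fire model, which [17] studies numerically, is not covered.

At each fixed non-integer $t/\tau$, the density $P^0(t)$ remains elementary in $\lambda$ at every threshold, by (1) and (7). The closed form is lost only on integrating over all ISI durations.

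### 5.1. Conclusions

For the Poisson-driven BN with a single-impulse inhibitory line, the elementary moment formulas of [17] extend to every delay and to threshold 3. They extend to no higher threshold, even if all differentially algebraic functions are admitted. Above threshold 3, the ISI moments satisfy no algebraic differential relation in the input intensity, within one threshold or across thresholds.

## Appendix A. The transform $G$ for thresholds 2 and 3

Take $\sigma\ge\lambda$. Below, "transform" means the Laplace transform, at $\sigma-\lambda$, of the probability that the neuron has not yet fired.

### A.1. Threshold 2

Let $\phi$ be the transform when the neuron starts just after an input. Conditioning on the next input gives $\sigma\phi=1+\lambda e^{-\sigma}\phi$ and $\sigma G=1+\lambda\phi$. Hence

$$G=\frac1\sigma\Big(1+\frac\lambda{\sigma-\lambda e^{-\sigma}}\Big). \tag{A.1}$$

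At $\sigma=\lambda$ this is the known value $\lambda W_1^0=2+1/(e^\lambda-1)$ [16].

### A.2. Threshold 3

Let $\phi(b)$ be the transform when the neuron starts just after an input whose predecessor came $b$ time units earlier. It is constant for $b\ge1$, and this value also applies when there is no predecessor. The next input, arriving after a time $b'$, triggers the neuron exactly when $b+b'<1$. Therefore

$$\phi(b)=\frac1\sigma+\lambda\int_{\max(1-b,0)}^\infty e^{-\sigma b'}\phi(b')\,db',\qquad G=\frac{1+\lambda\phi(1)}\sigma .$$

On $[0,1]$ this gives

$$\phi'(b)=\lambda e^{-\sigma(1-b)}\phi(1-b),\qquad \sigma\phi(0)=1+\lambda e^{-\sigma}\phi(1). \tag{A.2}$$

Put $\phi(b)=e^{\sigma b/2}\psi(b-\tfrac12)$ and $\kappa=\lambda e^{-\sigma/2}$. The first equation becomes

$$\psi'(v)+\tfrac\sigma2\psi(v)=\kappa\,\psi(-v).$$

The even and odd parts of $\psi$ satisfy

$$\psi_o'=(\kappa-\tfrac\sigma2)\psi_e,\qquad\psi_e'=-(\kappa+\tfrac\sigma2)\psi_o,\qquad\psi_o(0)=0 .$$

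Thus $\psi$ is proportional to

$$\cosh\rho v-\Big(\frac\sigma2-\kappa\Big)\frac{\sinh\rho v}\rho,\qquad \rho^2=\frac{\sigma^2}4-\kappa^2 .$$

Set $\eta=(\sigma/2-\kappa)\tanh(\rho/2)/\rho$. This is even in $\rho$ and regular at $\rho=0$. We get

$$(1+\eta)\,\phi(1)=e^{\sigma/2}(1-\eta)\,\phi(0).$$

Combining this with the second equation in (A.2) yields

$$G=\frac1\sigma\Big(1+\frac{\lambda e^{\sigma/2}(1-\eta)}{\sigma(1+\eta)-\kappa(1-\eta)}\Big). \tag{A.3}$$

Both (A.1) and (A.3) are elementary, and so are all their $\sigma$-derivatives at $\sigma=\lambda$. For general properties of the scan statistics related to these waiting times, see [14].

## References

1. M. Fulmek, Nonintersecting lattice paths on the cylinder, arXiv:math/0311331.
2. I. M. Gessel, C. Krattenthaler, Cylindric partitions, Trans. Amer. Math. Soc. 349 (1997) 429–479.
3. I. M. Gessel, G. Viennot, Binomial determinants, paths, and hook length formulae, Adv. Math. 58 (1985) 300–321.
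4. J. Glaz, Clustering of events in a stochastic process, J. Appl. Probab. 18 (1981) 268–275.
5. R. J. Huntington, J. I. Naus, A simpler expression for $k$th nearest neighbor coincidence probabilities, Ann. Probab. 3 (1975) 894–896.
6. S. Karlin, J. McGregor, Coincidence probabilities, Pacific J. Math. 9 (1959) 1141–1164.
7. E. R. Kolchin, Differential Algebra and Algebraic Groups, Academic Press, 1973.
8. B. Lindström, On the vector representations of induced matroids, Bull. London Math. Soc. 5 (1973) 85–90.
9. A. Ostrowski, Über Dirichletsche Reihen und algebraische Differentialgleichungen, Math. Z. 8 (1920) 241–298.
10. M. van der Put, M. F. Singer, Galois Theory of Linear Differential Equations, Springer, 2003.
11. L. A. Rubel, A survey of transcendentally transcendental functions, Amer. Math. Monthly 96 (1989) 777–788.
12. E. Samuel-Cahn, Simple approximations to the expected waiting time for a cluster of any given size, for point processes, Adv. Appl. Probab. 15 (1983) 21–38.
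13. O. Shchur, A. Vidybida, Distribution of interspike intervals of a neuron with inhibitory autapse stimulated with a renewal process, arXiv:2110.11161.
14. J. Glaz, J. Naus, S. Wallenstein, Scan Statistics, Springer, 2001.
15. A. K. Vidybida, Inhibition as binding controller at the single neuron level, BioSystems 48 (1998) 263–267.
16. A. K. Vidybida, Output stream of a binding neuron, Ukrainian Math. J. 59 (2007) 1819–1839.
17. A. K. Vidybida, K. G. Kravchuk, Firing statistics of inhibitory neuron with delayed feedback. I. Output ISI probability density, BioSystems 112 (2013) 224–232; arXiv:1107.3410.
18. A. Vidybida, O. Shchur, Relation between firing statistics of spiking neuron with delayed fast inhibitory feedback and without feedback, arXiv:1712.00359.
19. H. Yuan, Exact closed-form formulae for linear and circular continuous scan statistics: $P_c(N-1;N,w)$, $P_c(3;N,w)$, and $P(3;N,w)$, arXiv:2604.25360.
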